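# A short convergence proof for the projected Newton method for Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Newton method (PNT) of H. Li computes a Tikhonov solution and its regularization parameter in one Krylov iteration, and its main theorem asserts global convergence. We give a short proof based on one convexity inequality and one exact expansion of the Newton step. The statement needs a correction. The existing proof overlooks the rule that keeps the multiplier positive, and we show on a $4\times4$ problem that this rule can jam the method when the line search parameter $\eta$ is close to $1$. For the unchanged algorithm we prove convergence of every run that does not jam, which is every run for which the conclusion is true. With one more scalar bound on the first trial step, we prove the theorem without exception, under its original hypotheses and with a global linear rate. Whether the unchanged algorithm can jam at its default value $\eta=0.9$ is left open.

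## 1. Introduction

Many reconstruction tasks in imaging and the physical sciences reduce to estimating $x\in\mathbb R^n$ from data
$$b=Ax+\epsilon,\qquad A\in\mathbb R^{m\times n},\quad \epsilon\sim\mathcal N(0,M).$$
Suppose the prior is $x\sim\mathcal N(0,\lambda N)$, with $M$ and $N$ positive definite. The posterior mode then minimizes $\lambda\|Ax-b\|_{M^{-1}}^2+\|x\|_{N^{-1}}^2$. The discrepancy principle selects $\lambda$ by requiring $\|Ax-b\|^2_{M^{-1}}=\tau m$, with $\tau$ slightly above $1$.

Landi [5] applied Newton's method to the resulting equations in $(x,\lambda)$, at the price of a large linear system per step. Cornelis, Schenkels and Vanroose [3] projected that system onto Krylov subspaces and studied convergence for $M=N=I$. Other penalties were treated in [4]. Li [6] handled general covariances by means of the generalized Golub–Kahan bidiagonalization (gen-GKB); see also [2]. His Theorem 4.1 and its corollary state that, from $x_0=0$ and any $\lambda_0>0$, the merit function tends to zero and the iterates tend to the solution.

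The proof in [6] is the only one we know of for this statement. It uses bidiagonal matrix identities, six further lemmas, a case distinction at the termination of gen-GKB, and several subsequence arguments. It also has a gap. Its lower bound on the step-length presumes that backtracking starts at $1$, whereas the algorithm starts lower when this is needed to keep $\lambda$ positive. Wächter and Biegler [9] showed that rules of this kind can defeat interior point methods.

We obtain three results.

- **The unchanged method.** It converges to the solution unless its first trial steps have a finite sum, in which case it does not.
- **An unconditional theorem.** If the first trial step is also required to respect $\|Ax\|_{M^{-1}}^2\le\|b\|_{M^{-1}}^2-\tau m$, every run converges, at a linear rate.
- **A counterexample.** The exceptional case occurs for $\eta$ close to $1$. The argument of [6] never uses the value of $\eta\in(0,1)$, so what it claims is false in that generality.

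For the unchanged method at the particular value $\eta=0.9$, we neither prove nor refute unconditional convergence.

Our convergence proof uses no lemma of [6], no bidiagonal identities and no subsequences, and it treats all iterations alike. Several ingredients are known. That the residual never drops below the noise level is [4, Lemma 4.2], and is also used in [6]. That descent needs only a subspace containing the current gradient is the idea behind [4, Theorem 4.1]. Bounding multipliers by a Slater point is classical; see [7]. Estimating the residual along a damped Newton step and summing the steps is standard; see [1, §10.3] and [8]. The saving comes from applying the Slater argument to the iterates themselves, which gives all the required bounds at once.

Sections 2 and 3 describe the problem and the method. Section 4 contains the convergence proof. Section 5, on which that proof does not depend, gives the counterexample, and Section 6 concludes.

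## 2. Noise constrained minimization

Throughout, the solution space carries the inner product $\langle x,x'\rangle=x^\top N^{-1}x'$ and the data space carries $\langle u,u'\rangle=u^\top M^{-1}u'$. Norms, adjoints and projections refer to these, so $A^*=NA^\top M^{-1}$. For pairs we set $\|(x,\lambda)\|^2=\|x\|^2+\lambda^2$. Define
$$\varphi(x)=\tfrac12\big(\|Ax-b\|^2-\tau m\big),\qquad g(x)=A^*(Ax-b),$$
so that
$$\varphi(x+d)=\varphi(x)+\langle g(x),d\rangle+\tfrac12\|Ad\|^2.\tag{2.1}$$
The problem to be solved is
$$\min\ \tfrac12\|x\|^2\quad\text{subject to}\quad\varphi(x)\le0.\tag{2.2}$$
Our only hypothesis on the data is equivalent to Assumption 1 of [6].

**Assumption 1.** There is a point $\hat x$ with $\varphi(\hat x)<0<\varphi(0)$.

The gradient of the Lagrangian and the merit function are
$$F(x,\lambda)=\big(x+\lambda g(x),\ \varphi(x)\big),\qquad h=\tfrac12\|F\|^2 .$$
In [6] the first block of $F$ is multiplied by $N^{-1}$ and measured in the $N$-norm, which gives the same $h$.

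**Proposition 2.1.** *If $F(x^*,\lambda^*)=0$ and $\lambda^*\ge0$, then $x^*$ is the unique solution of (2.2), $\lambda^*$ is its unique multiplier, and $\lambda^*>0$.*

*Proof.* For feasible $x$, (2.1) gives $\langle g(x^*),x-x^*\rangle\le0$. Since $x^*=-\lambda^*g(x^*)$, we get $\langle x^*,x-x^*\rangle\ge0$, and hence $\|x\|^2\ge\|x^*\|^2+\|x-x^*\|^2$. Also $x^*\ne0$, because $\varphi(0)>0$. So the equation $x^*=-\lambda^*g(x^*)$ determines $\lambda^*$ and excludes $\lambda^*=0$. ∎

## 3. Projected Newton method

### 3.1. Description of the method

Fix $c,\eta\in(0,1)$; the defaults in [6] are $c=10^{-4}$ and $\eta=0.9$. The method starts from $x_0=0$ and $\lambda_0>0$. We write $z_k=(x_k,\lambda_k)$, $F_k=F(z_k)$ and $h_k=h(z_k)$. Arithmetic is exact, and the method stops only if $h_k=0$.

Within iteration $k$ we abbreviate
$$(x,\lambda)=z_{k-1},\quad g=g(x),\quad \varphi=\varphi(x),\quad p=x+\lambda g,\quad F=(p,\varphi).$$

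**Step 1: The Krylov subspace.** The gen-GKB process supplies an orthonormal basis $V_k$ of
$$\mathcal K_k=\operatorname{span}\{(A^*A)^iA^*b:0\le i<k\},\qquad \mathcal K_0=\{0\}.$$
Once the process terminates, the basis and the subspace stay fixed. For every $k\ge 1$,
$$x\in\mathcal K_{k-1}\quad\Longrightarrow\quad x,\ g,\ p\in\mathcal K_k.\tag{3.1}$$
Let $P=V_kV_k^\top N^{-1}$ be the orthogonal projection onto $\mathcal K_k$.

**Step 2: The direction.** Find $d\in\mathcal K_k$ and $\Delta\lambda\in\mathbb R$ with
$$d+\lambda PA^*Ad+\Delta\lambda\,g=-p,\qquad\langle g,d\rangle=-\varphi.\tag{3.2}$$
By (3.1), this is the projected Newton system of [6], with $d=V_k\Delta y$ and the first block multiplied by $V_k$.

**Lemma 3.1.** *Let $x\in\mathcal K_{k-1}$, $\lambda\ge0$ and $g\ne0$, and put $T=I+\lambda PA^*AP$. Then (3.2) has the unique solution*
$$\Delta\lambda=\frac{\varphi-\langle g,T^{-1}p\rangle}{\langle g,T^{-1}g\rangle},\qquad d=-T^{-1}(p+\Delta\lambda\,g).\tag{3.3}$$
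*Moreover,*
$$F(x+\gamma d,\lambda+\gamma\Delta\lambda)=(1-\gamma)F+\gamma U+\gamma^2W,\tag{3.4}$$
*where $U=(\lambda(I-P)A^*Ad,\ 0)$ is orthogonal to $F$, and $W=(\Delta\lambda\,A^*Ad,\ \frac12\|Ad\|^2)$.*

**Step 3: The step-length.** Given a first trial step $\bar\gamma_k$, let $\gamma_k$ be the first of $\bar\gamma_k,\eta\bar\gamma_k,\eta^2\bar\gamma_k,\dots$ that passes the Armijo test
$$h(x+\gamma d,\lambda+\gamma\Delta\lambda)\le(1-2c\gamma)\,h(x,\lambda).\tag{3.5}$$
Then set $z_k=z_{k-1}+\gamma_k(d,\Delta\lambda)$.

We consider two choices of $\bar\gamma_k$. The second uses the concave function
$$\ell(x)=\varphi(0)-\tfrac12\|Ax\|^2=\varphi(x)-\langle g(x),x\rangle,\tag{3.6}$$
whose two expressions agree by (2.1) with $d=-x$.

- **Rule A.** $\bar\gamma_k$ is the largest $\gamma\in[0,1]$ with $\lambda+\gamma\Delta\lambda\ge(1-\eta)\lambda$.
- **Rule B.** $\bar\gamma_k$ is the largest $\gamma\in[0,1]$ with $\lambda+\gamma\Delta\lambda\ge(1-\eta)\lambda$ and $\ell(x+\gamma d)\ge0$.

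Rule A gives exactly the algorithm of [6]. The step-length lemma in [6, §4] starts from a bound of the form $\gamma_k\ge\min\{1,\dots\}$. Under Rule A the $1$ must be replaced by $\bar\gamma_k$, and this is the gap mentioned above.

Rule B costs one scalar quadratic equation. It needs no further product with $A$, since $\|AV_ky\|=\|B_ky\|_2$ for the bidiagonal matrix $B_k$ of gen-GKB. Its extra inequality holds strictly at the start and at the solution, because $\ell(0)=\varphi(0)$ and $\ell(x^*)=\|x^*\|^2/\lambda^*$.

### 3.2. Proof of Lemma 3.1

The operator $T$ is self-adjoint and positive definite, and it maps $\mathcal K_k$ onto itself. The first equation of (3.2) therefore determines $d$ as in (3.3), and the second determines $\Delta\lambda$. Next,
$$x+\gamma d+(\lambda+\gamma\Delta\lambda)(g+\gamma A^*Ad)=p+\gamma\,(d+\lambda A^*Ad+\Delta\lambda\,g)+\gamma^2\Delta\lambda\,A^*Ad .$$
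By (3.2), the coefficient of $\gamma$ is $-p+\lambda(I-P)A^*Ad$. This gives the first block of (3.4). The second block follows from (2.1) and $\langle g,d\rangle=-\varphi$. Finally, $U\perp F$ because $p\in\mathcal K_k$. ∎

## 4. Convergence analysis

Put
$$s=-\varphi(\hat x)>0,\qquad R=\|F_0\|+\|\hat x\| .$$
In this section a *constant* is a positive number that depends only on $s$, $R$, $\|A\|$, $c$ and $\eta$. An infinite run is said to *jam* if $\sum_k\bar\gamma_k<\infty$.

**Theorem 4.1.** *Let $x_0=0$ and $\lambda_0>0$. Under either rule, every iteration is well defined. Either $h_k=0$ for some $k$, or the run is infinite and the following hold.*

*(a) Under Rule A, $h_k\to0$ unless the run jams. If it jams, then $\lambda_k\to0$ and $\ell(x_k)<0$ for all large $k$.*

*(b) Under Rule B, the run never jams, and $h_k\le q^kh_0$ for a constant $q<1$.*

The proof uses three estimates for a single step. In each of them we assume
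$$x\in\mathcal K_{k-1},\qquad\lambda>0,\qquad\varphi\ge0,\qquad\|F\|\le\|F_0\|.\tag{4.1}$$
The first two suffice for every run that does not jam. The third is what prevents jamming.

**Lemma 4.2.** *We have $\lambda\le R^2/s$ and $\|g\|\ge s/R$. Moreover, $\|(d,\Delta\lambda)\|\le C_1\|F\|$ for a constant $C_1$.*

*Proof.* Let $w=x-\hat x$. By (2.1), $\langle g,w\rangle\ge\varphi-\varphi(\hat x)\ge s$. The vector $w+\lambda g=p-\hat x$ has norm at most $R$, so
$$\|w\|^2+\lambda s\le\langle w+\lambda g,w\rangle\le R\|w\| .$$
Hence $\|w\|\le R$, $\lambda\le R^2/s$ and $\|g\|\ge s/\|w\|\ge s/R$.

Thus Lemma 3.1 applies, and the spectrum of $T$ lies in $[1,\Lambda]$ with $\Lambda=1+R^2\|A\|^2/s$. By (3.3),
$$|\Delta\lambda|\,\|g\|\le\Lambda\big(\varphi/\|g\|+\|p\|\big),\qquad\|d\|\le\|p\|+|\Delta\lambda|\,\|g\| .$$
Together with $\|g\|\ge s/R$, these prove the last claim. ∎

**Lemma 4.3.** *There is a constant $\gamma_*\le1$ such that (3.5) holds for all $\gamma\in[0,\gamma_*]$.*

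*Proof.* By Lemma 4.2 and $\|F\|\le R$, we have $\|U\|,\|W\|\le C_2\|F\|$ for a constant $C_2$. Since $U\perp F$, for $\gamma\in[0,1]$ the squared norm of (3.4) is
$$(1-\gamma)^2\|F\|^2+2(1-\gamma)\gamma^2\langle F,W\rangle+\gamma^2\|U+\gamma W\|^2\le(1-2\gamma+L\gamma^2)\|F\|^2,$$
where $L=1+2C_2+4C_2^2$. Take $\gamma_*=\min\{1,2(1-c)/L\}$. ∎

**Lemma 4.4.** *There is a constant $\delta<1$ such that, under either rule, $\ell(x)\ge0$ implies $\bar\gamma_k\ge\delta$.*

*Proof.* Write $\ell=\ell(x)$, $x^+=x+d$ and $\lambda^+=\lambda+\Delta\lambda$. By (3.6), the system (3.2) reads
$$x^++\lambda^+g=-\lambda PA^*Ad,\qquad\langle g,x^+\rangle=-\ell.\tag{4.2}$$
Lemma 4.2 gives $\|PA^*Ad\|\le D\|g\|$ for a constant $D$. Taking the inner product of the first equation with $g$, we get
$$\big|\lambda^+-\ell/\|g\|^2\big|\le D\lambda .$$
In particular, $\Delta\lambda\ge-(1+D)\lambda$.

The second equation of (4.2) gives $\|x^+\|\ge\ell/\|g\|$. Taking the inner product of the first with $x^+\in\mathcal K_k$, we therefore get
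$$\lambda\langle Ax^+,Ad\rangle=\lambda^+\ell-\|x^+\|^2\le\big(\lambda^+-\ell/\|g\|^2\big)\ell\le D\lambda\ell .$$
Consequently, for $\gamma\in[0,1]$,
$$\ell(x+\gamma d)=\ell-\gamma\langle Ax^+,Ad\rangle+\gamma\big(1-\tfrac\gamma2\big)\|Ad\|^2\ge(1-D\gamma)\ell .$$
So $\gamma=\delta:=\eta/(1+D)$ meets the requirements of both rules. ∎

**Proof of Theorem 4.1.** The starting point satisfies (4.1) and $\ell(x_0)>0$. Suppose $z_{k-1}$ satisfies (4.1), and under Rule B also $\ell(x_{k-1})\ge0$. The direction exists by Lemmas 3.1 and 4.2. We have $\bar\gamma_k>0$, by $\lambda>0$ under Rule A and by Lemma 4.4 under Rule B. By Lemma 4.3, backtracking ends with
$$\gamma_k\ge\min\{\bar\gamma_k,\eta\gamma_*\}\ge\eta\gamma_*\bar\gamma_k .$$

The new point has $x_k\in\mathcal K_k$, $\lambda_k\ge(1-\eta)\lambda_{k-1}>0$ and $h_k\le h_{k-1}$. The second block of (3.4) gives $\varphi(x_k)\ge0$. Under Rule B, concavity of $\ell$ gives $\ell(x_k)\ge0$. This completes the induction, and (3.5) yields
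$$h_k\le h_0\exp\Big(-2c\eta\gamma_*\sum_{j=1}^k\bar\gamma_j\Big).\tag{4.3}$$

(a) By (4.3), $h_k\to0$ unless the run jams. If it jams, then $\bar\gamma_k\to0$, so $\bar\gamma_k<\delta<1$ for large $k$. For these $k$, Lemma 4.4 gives $\ell(x_{k-1})<0$, and Rule A gives $\eta\lambda_{k-1}=\bar\gamma_k|\Delta\lambda|\le C_1R\,\bar\gamma_k\to0$.

(b) Lemma 4.4 gives $\bar\gamma_k\ge\delta$ for every $k$. Take $q=\exp(-2c\eta\gamma_*\delta)$ in (4.3). ∎

Convergence of the iterates follows by summing the steps.

**Corollary 4.5.** *In every run under Rule B, and in every run under Rule A that does not jam, the iterates reach or converge to $(x^*,\lambda^*)$, the solution of (2.2) and its multiplier. Moreover,*
$$\|z_k-(x^*,\lambda^*)\|\le (C_1/c)\sqrt{2h_k}.$$
*In a run that jams, $h_k\ge\varphi(0)/\|A\|^2>0$ for all $k$.*

*Proof.* By (3.5), $\|F_k\|\le(1-c\gamma_k)\|F_{k-1}\|$. Lemma 4.2 then gives
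$$\|z_k-z_{k-1}\|\le C_1\gamma_k\|F_{k-1}\|\le(C_1/c)\big(\|F_{k-1}\|-\|F_k\|\big).$$
The right side telescopes. So every run has a limit or last point $\bar z=(\bar x,\bar\lambda)$, with $\bar\lambda\ge0$ and $\|z_k-\bar z\|\le(C_1/c)\|F_k\|$.

If the run does not jam, then $F(\bar z)=0$, and Proposition 2.1 identifies $\bar z$. If it jams, then $\bar\lambda=0$ and $\ell(\bar x)\le0$. Hence $h_k\ge h(\bar z)\ge\frac12\|\bar x\|^2\ge\varphi(0)/\|A\|^2$. ∎

**Remark 1.** The exception in Theorem 4.1(a) thus excludes only runs for which the conclusion is false. A single iterate with $h_k<\varphi(0)/\|A\|^2$ certifies that the unchanged method converges.

## 5. A counterexample

We show that the exception cannot be dropped for general $\eta$.

**Proposition 5.1.** *Let $c=10^{-4}$ and $1\le\tau<2$. There are data with $m=n=4$ satisfying Assumption 1, and a $\lambda_0>0$, such that Rule A gives $\inf_kh_k>0$ for every $\eta$ sufficiently close to $1$.*

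*Proof.* Take
$$A=\begin{pmatrix}1&-1&0&0\\0&1&-1&0\\0&0&1&-1\\0&0&0&1\end{pmatrix},\quad b=\begin{pmatrix}800\\88\\8\\64+4\tau\end{pmatrix},\quad M=\operatorname{diag}(b),\quad N=\operatorname{diag}(1,\kappa,\kappa,\kappa).$$
Assumption 1 holds with $\hat x=A^{-1}b$, and $g$ vanishes only at $\hat x$. We have $A^*b=e_1$, and $A^*A$ is tridiagonal with nonzero off-diagonal entries. Hence
$$\mathcal K_k=A\mathcal K_k=\operatorname{span}\{e_1,\dots,e_{\min\{k,4\}}\}.$$

We choose, in this order, $\kappa$, $\lambda_0$, a rescaling of $N$, and $\eta$. Steps 1 and 2 concern the undamped iteration, with $\gamma_k=1$, continued while the multiplier is positive. There we write $\varphi_k=\varphi(x_k)$, which equals $\frac12\|Ad\|^2\ge0$ for $k\ge1$.

**Step 1: The limit $\lambda_0\to\infty$.** With $\varepsilon=1/\lambda$ and $\sigma=(\lambda+\Delta\lambda)/\lambda$, the system (3.2) becomes
$$(\varepsilon I+PA^*A)d+\sigma g=-\varepsilon x,\qquad\langle g,d\rangle=-\varphi.\tag{5.1}$$
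Since $A$ is invertible, this system for $(d,\sigma)\in\mathcal K_k\times\mathbb R$ is nonsingular whenever $\varepsilon\ge0$ and $x\ne\hat x$.

Let $r=b-Ax$, and let $Q$ be the orthogonal projection onto $A\mathcal K_k$, which keeps the first $k$ entries. At $\varepsilon=0$ the solution satisfies
$$Ad=\sigma Qr,\qquad\sigma=\varphi/\|Qr\|^2,\qquad\varphi(x+d)=\sigma\varphi/2 .$$
Denote the iterates of this limiting recursion by $\tilde x_k$ and their residuals by $\tilde r_k$. They do not depend on $\kappa$. Starting from $\varphi(0)=480$, we find:

| $k$ | $\lVert Q\tilde r_{k-1}\rVert^2$ | $\sigma$ | $M^{-1}\tilde r_k$ | $\varphi(\tilde x_k)$ |
|---|---|---|---|---|
| 1 | 800 | $3/5$ | $(2/5,\ 1,\ 1,\ 1)$ | 144 |
| 2 | 216 | $2/3$ | $(2/15,\ 1/3,\ 1,\ 1)$ | 48 |
| 3 | 32 | $3/2$ | $(-1/15,\ -1/6,\ -1/2,\ 1)$ | 36 |

In particular, $\langle b,\tilde r_3\rangle=4\tau-8<0$.

For $k\ge4$ we have $Q=I$, $0<\sigma<\frac12$ and $\tilde r_k=(1-\sigma)\tilde r_{k-1}$. So $\tilde x_k$ tends to a point $x_\infty$ with $\varphi(x_\infty)=0$, whose residual is a positive multiple of $\tilde r_3$. Thus $\langle b,A(x_\infty-\hat x)\rangle>0$. This gives $\|Ax_\infty\|>\|b\|$, and so $\ell(x_\infty)<0$.

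The number $\langle b,A(x_\infty-\hat x)\rangle$ is also the first entry of $x_\infty-\hat x$, and the first entry of $\hat x$ is positive. We can therefore fix $\kappa$ so large that $\langle x_\infty,x_\infty-\hat x\rangle>0$.

Every limiting value of $\sigma$ is positive. By continuity in (5.1) and induction, for each fixed $k$,
$$x_k\to\tilde x_k,\qquad\lambda_k\to\infty,\qquad\lambda_k\varphi_k\to\infty\qquad\text{as }\lambda_0\to\infty.\tag{5.2}$$

**Step 2: A step that crosses $\lambda=0$.** Choose $\beta>0$ and a closed ball $\mathcal B$ of radius $\rho$ about $x_\infty$ such that
$$\ell(x)<0\quad\text{and}\quad\langle x',x-\hat x\rangle>\beta\qquad\text{for all }x,x'\in\mathcal B .$$
In particular, $\hat x\notin\mathcal B$. Consider a step with $k\ge4$ from a point with $x\in\mathcal B$, $\lambda>0$ and $\lambda\varphi\ge\beta$. Then $\varepsilon\le\varphi/\beta$, and by compactness the matrices in (5.1) have uniformly bounded inverses. So there is a $C$, independent of the point, with
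$$\|d\|\le C\varphi,\qquad\varphi(x+d)\le C\varphi^2 .$$

Let $\mathcal U\subset\mathcal B$ be the open neighborhood of $x_\infty$ defined by
$$\|x-x_\infty\|+2C|\varphi(x)|<\rho,\qquad 2C|\varphi(x)|<1 .$$
If the step starts in $\mathcal U$, then $\varphi(x+d)\le\varphi/2$ and $x+d\in\mathcal U$. Taking the inner product of the first equation of (5.1) with $\lambda(x-\hat x)$ then gives
$$(\lambda+\Delta\lambda)\|r\|^2=\lambda\varphi-\langle x+d,x-\hat x\rangle<\lambda\varphi-\beta.\tag{5.3}$$
Since $\varphi<\|r\|^2$, such a step decreases $\lambda$, and so it at least halves $\lambda\varphi$.

Fix $J\ge3$ with $\tilde x_J\in\mathcal U$. By (5.2), for all sufficiently large $\lambda_0$ we have $x_J\in\mathcal U$, $\lambda_J\varphi_J>\beta$, and
$$\lambda_k>0,\qquad0<\varphi_k\le\tfrac45\varphi_{k-1}\tag{5.4}$$
for $1\le k\le J$. By the halving just shown, there is a first index $K>J$ with $\lambda_K\varphi_K\le\beta$.

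If this inequality were strict for all large $\lambda_0$, then $K$ would be a locally constant function of $\lambda_0$ on a half-line, and hence constant. But $K\to\infty$ by (5.2). We may therefore fix $\lambda_0$ with $\lambda_K\varphi_K=\beta$.

Now (5.4) holds for $1\le k\le K$, and (5.3) gives $\lambda_{K+1}<0$. So step $K+1$ passes through a point $(x^\circ,0)$ with $x^\circ\in\mathcal B$, at some step-length $\gamma^\circ\in(0,1)$. By (3.4) and convexity,
$$0\le\varphi(x^\circ)\le(1-\gamma^\circ/2)\varphi_K.\tag{5.5}$$

**Step 3: The line search accepts these steps.** Replace $(N,\lambda_0)$ by $(\omega N,\lambda_0/\omega)$. By (3.2), this divides each $\lambda_k$ by $\omega$ and leaves $x_k$, $\gamma^\circ$ and the vectors $p$ unchanged. It also divides $\|p\|^2$ by $\omega$. Hence $h\to\frac12\varphi^2$ as $\omega\to\infty$ at the finitely many points $z_0,\dots,z_K,(x^\circ,0)$.

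By (5.4) and (5.5), we can fix $\omega$ so large that (3.5) holds strictly for the first $K$ unit steps, and for $\gamma^\circ$ in step $K+1$. For $\eta$ near $1$, Rule A gives $\bar\gamma_1=\dots=\bar\gamma_K=1$ and $\bar\gamma_{K+1}=\eta\gamma^\circ$, and all these trial steps are accepted. From now on $z_k$ denotes the actual PNT iterate. We have shown that $z_{K+1}\to(x^\circ,0)$ as $\eta\to1$.

**Step 4: The iterates are trapped.** At $(x^\circ,0)$, formulas (3.3) and (3.6) give $\Delta\lambda=\ell(x^\circ)/\|g(x^\circ)\|^2<0$. Also $h(x^\circ,0)>0$ by Proposition 2.1. By continuity there are $\rho',C'>0$, independent of $\eta$, such that
$$\|(d,\Delta\lambda)\|\le-C'\Delta\lambda,\qquad h\ge\tfrac12h(x^\circ,0)$$
at every point with $\lambda\ge0$ within distance $\rho'$ of $(x^\circ,0)$.

A step from such a point satisfies $\|z_k-z_{k-1}\|\le C'(\lambda_{k-1}-\lambda_k)$. The multipliers stay positive, so consecutive steps of this kind from $z_{K+1}$ have total length at most $C'\lambda_{K+1}$. For $\eta$ near $1$,
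$$\|z_{K+1}-(x^\circ,0)\|+C'\lambda_{K+1}<\rho' .$$
By induction the iterates never leave this neighborhood, and $\inf_kh_k\ge\frac12h(x^\circ,0)>0$. ∎

## 6. Conclusion

The convergence of PNT rests on two facts. A strictly feasible point bounds the projected Newton direction by the residual, and the error caused by projecting is orthogonal to that residual. Together they give (4.3), which settles every run whose first trial steps have an infinite sum. The positivity rule of [6] does not guarantee this for all $\eta\in(0,1)$. Rule B does, and it yields a linear rate for both the merit function and the iterates.

Proposition 5.1 does not reach the default value $\eta=0.9$, and whether Rule A can jam there remains open. Any proof that it cannot must use the numerical value of $\eta$.
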